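# How many Goldstone modes can a universal network carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iqbal, Keller, Song, Miyato and Welling propose making the internal layers of a network equivariant under a continuous symmetry, so that Goldstone modes carry information across depth. In their experiments larger groups work better. We determine how far this can go before universal approximation is lost, assuming affine input and output layers. For any compact Lie group, a universal architecture with $d$ inputs and $n$ real hidden features has at most $n-d$ Goldstone modes. Beyond this bound there are explicit oscillatory targets on which no depth or activation asymptotically beats the zero predictor.

The bound is attained by their own radial-tanh networks with $N\ge3$ capsules. For $O(k)$, with $r=\min(N,k)$, these networks are dense in $L^p([0,1]^d;\mathbb R^m)$, $1\le p<\infty$, exactly when $d\le Nr-r(r-1)/2$ and $m\le Nr$. For $U(1)$ the conditions are $d\le2N-1$ and $m\le2N$. Thus, for scalar targets and the best $k$, about $\sqrt{2d}$ capsules are necessary and sufficient. Our constructions place no bound on the size of the weights.

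## 1 Motivation

An equivariant layer passes a symmetry transformation of its input to its output unchanged. Iqbal et al. [1] turn this into a design principle. They place an equivariant bulk between two unconstrained boundary layers and apply it to tasks that have no symmetry. Directions along the symmetry orbit, the *Goldstone modes*, then form a protected channel. Enlarging the group from $U(1)$ to $O(k)$ widens this channel and, in their experiments, improves performance at large depth.

It is natural to keep enlarging the group. However, the channel is protected because the layers have little freedom to act on it, so at some point the network must lose the ability to compute. In this work we locate that point exactly: at fixed width, **each Goldstone mode costs one input dimension**.

### 1.1 Goldstone modes and nonlinearity

Consider a single complex feature $z\neq0$. Every $U(1)$-equivariant map has the form $z\mapsto h(|z|)z$. It can depend on the radius in any way, but it is linear on each circle. Only one of the two real coordinates is available for nonlinear processing.

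For $N$ vectors in $\mathbb R^k$, the radius is replaced by the Gram matrix, which has up to $N(N+1)/2$ independent entries. It is less clear that a network can use all of them. Each layer sees only $N$ lengths and has no biases. Moreover, once the input fills the Gram matrix, no invariant is left to hold a partial result. We will show that partial results can be written into the Goldstone modes themselves. A cycle of deformations can restore the shape of the $N$ vectors while rotating them, much as a falling cat turns over [2].

### 1.2 Prior work

The minimum width of unconstrained deep networks is well studied [3–6]. Shin et al. [6] show that it equals $\max(d,m,2)$ in $L^p([0,1]^d;\mathbb R^m)$ for a class of activations that includes tanh. For width at least three, the case $k=1$ of our threshold gives this value without hidden biases. For uniform approximation with ReLU, width $d+m$ suffices [3] and is sometimes necessary [7]. Bounded-width universality is also known for complex-valued networks [8] and for networks with one radial nonlinearity per layer [9]. Both use biases, which break the symmetry studied here.

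General universality theorems for equivariant networks [10, 11] allow the hidden width to grow. The description of $O(k)$-equivariant maps through Gram matrices is classical, and Villar et al. [12] build universal models by feeding that matrix to an unconstrained network. Mo [13] also counts protected directions by the dimension of a group orbit. We know of no earlier exact width threshold for hidden layers with a continuous symmetry.

We borrow several ideas. Linearizing an activation by rescaling and accumulating outputs in registers follow Kidger and Lyons [4]. Encoding a cell of inputs in a single number follows Park et al. [5]. Our commutators resemble the register programs of Ben-Or and Cleve [14], and generating maps from shears is in the spirit of Andersén and Lempert [15]. Pacini et al. [16] use differential operators to obstruct universality of shallow equivariant networks. Our oscillatory test functions are a standard semiclassical device [17].

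## 2 Model and theoretical description

We state the results here and prove them in the appendices.

### 2.1 The equivariant bulk

Let a compact Lie group $G$ act orthogonally on $V=\mathbb R^n$. A *network* on $Q=[0,1]^d$ is a map
$$f=f^{\rm out}\circ F\circ f^{\rm in},\tag{1}$$
where $f^{\rm in}:\mathbb R^d\to V$ and $f^{\rm out}:V\to\mathbb R^m$ are arbitrary real affine maps, and the *bulk* $F:V\to V$ is continuous and equivariant. The number of Goldstone modes at a state is the dimension of its orbit. We write $g$ for the maximal value and set $q=n-g$.

The concrete models of [1] have states $X\in\mathbb F^{N\times k}$, whose rows $x_1,\dots,x_N$ are the *capsules*. The group acts on the right. For $O(k)$ we have $\mathbb F=\mathbb R$, and for $U(1)$ we have $\mathbb F=\mathbb C$ and $k=1$. A *radial bulk* of depth $L$ is
$$F=W_L\circ\phi\circ W_{L-1}\circ\cdots\circ\phi\circ W_0,\qquad \phi(X)_i=\frac{\tanh|x_i|}{|x_i|}\,x_i,\tag{2}$$
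with $W_l\in\mathbb F^{N\times N}$ acting on the left. A *radial network* is a network (1) with a radial bulk.

Every radial bulk has the form $F(X)=M(X)X$. Put $r=\min(N,k)$, and let $\nu$ be the real dimension of $\{MX:M\in\mathbb F^{N\times N}\}$ for $X$ of full rank $r$. The counts are:

| $G$ | $n$ | $g$ | $q$ | $\nu$ |
|---|---|---|---|---|
| $U(1)$ | $2N$ | $1$ | $2N-1$ | $2N$ |
| $O(k)$ | $Nk$ | $rk-\frac{r(r+1)}2$ | $Nr-\frac{r(r-1)}2$ | $Nr$ |

### 2.2 A bound for every symmetry group

For $u\in Q$ define $\psi(u)=\sum_i e^{u_i}$ and $t_\lambda=\cos(\lambda\psi)$.

**Theorem 1.** *Fix $G$, $V$ and $d$ with $g>n-d$. Then, with the infimum taken over all scalar networks (1),*
$$\lim_{\lambda\to\infty}\ \inf_f\|f-t_\lambda\|_{L^2(Q)}^2=\lim_{\lambda\to\infty}\|t_\lambda\|_{L^2(Q)}^2=\tfrac12 .$$
*These networks are also not dense in $L^1(Q)$.*

The bulk here is arbitrary. Depth, gating, normalization and skip connections inside it make no difference, provided they preserve equivariance. In Appendix A we show that every such network satisfies a nonzero linear differential equation of bounded order, with polynomial coefficients of bounded degree. Solutions of these equations cannot follow the oscillations of $t_\lambda$.

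### 2.3 Attaining the bound

We first describe what the bulk can compute when it has no more capsules than its input.

**Theorem 2.** *Let $G$ be $U(1)$ or $O(k)$, let $N\ge3$, and let $1\le p<\infty$. Let $\mu$ be a finite measure whose support is a compact set of full-rank states, and let $F:V\to V$ be continuous and equivariant.*

1. *For $U(1)$, and for $O(k)$ with $k<N$, the map $F$ is an $L^p(\mu)$ limit of radial bulks.*
2. *For $O(k)$ with $k\ge N$, it is such a limit if and only if $\det(F(X)X^T)$ is nonnegative $\mu$-almost everywhere or nonpositive $\mu$-almost everywhere.*

The only obstruction is therefore an orientation. The boundary layers can avoid it, which leads to the exact threshold.

**Theorem 3.** *Let $G$ be $U(1)$ or $O(k)$, and let $N\ge3$.*

1. *For $1\le p<\infty$, radial networks are dense in $L^p(Q;\mathbb R^m)$ if and only if $d\le n-g$ and $m\le\nu$.*
2. *If $d\le n-g$ and $d+m\le\nu$, they are dense in $C(Q;\mathbb R^m)$. In particular, for $U(1)$ or $k\ge2$, scalar radial networks are uniformly dense if and only if $d\le n-g$.*
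3. *Under the two inequalities of part 2, let $f(u)=\sum_{i=1}^sH_i(\theta_i\cdot u)\,c_i$, where $c_i\in\mathbb R^m$ and the $H_i$ are polynomials of degree at most $D$. Then $f$ is a uniform limit of radial networks of depth at most $Cs(N^2D^4+N^4)$, with $C$ an absolute constant.*

The approximating networks can be chosen to carry all $g$ modes at every layer. Indeed, our input layers produce full-rank states, the weights can be perturbed to be invertible, and $\phi$ preserves rank. So the bound $g\le n-d$ is attained whenever $d=q$. In that case the construction for part 2 accumulates its entire output in directions tangent to a symmetry orbit.

## 3 Consequences for concrete architectures

**The smallest universal bulk.** For $O(k)$ we have $q\le N(N+1)/2$, with equality when $k\ge N$. For scalar targets and $d\ge4$, the least universal number of capsules over all $k$ is therefore
$$N_{\min}=\Big\lceil\tfrac12\big(\sqrt{8d+1}-1\big)\Big\rceil .$$
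Such a bulk has about $2d$ weights per layer, against $d^2$ for the narrowest universal dense network. By part 3 of Theorem 3, the depth needed to imitate a shallow polynomial network is polynomial in its size and degree, and independent of the accuracy.

For $d=784$ and $m=10$, the dimensions of the Fashion-MNIST task in [1], the smallest $L^p$-universal radial networks are:

| $G$ | least $N$ | real width | Goldstone modes | real weights per layer |
|---|---|---|---|---|
| $O(1)$ | 784 | 784 | 0 | 614,656 |
| $U(1)$ | 393 | 786 | 1 | 308,898 |
| $O(4)$ | 198 | 792 | 6 | 39,204 |
| $O(24)$ | 45 | 1080 | 276 | 2,025 |
| $O(32)$ | 40 | 1280 | 496 | 1,600 |

The last row has $g=n-d$ exactly. With 39 capsules, no $k$ and no depth suffice.

**Representation rank.** It is suggested in [1] that $O(k)$ equivariance keeps the effective rank of a batch of representations at least $k$. For general batches, equivariance alone does not force this. Take $N\ge3$, $k<N$, and finitely many full-rank states with distinct Gram matrices. A continuous map of the form $M(XX^T)X$ sends them all to one full-rank state, and Theorem 2 approximates this map. The effective rank of the (batch, feature) matrix then tends to one, although the symmetry stays fully broken.

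## 4 Conclusion

With affine boundary layers, a universal architecture of width $n$ can devote at most $n-d$ directions to Goldstone modes, whatever the compact Lie group. The radial layers of [1] already reach this limit, so no other equivariant bulk can improve on it.

**Limitations.** These results concern expressivity. The constructions use large weights and say nothing about training or noise. Theorem 1 concerns inputs that fill a cube, and it does not apply to lower-dimensional data or to general nonlinear boundary layers. We do not give constructions for $N\le2$. We also leave open uniform approximation when $d\le q$ and $\nu-d<m\le\nu$.

## Appendix A. Obstructions to universality

We use two standard facts.

- **Hilbert's finiteness theorem** [18]. For a representation $V$ of a compact Lie group, the invariant polynomials form a finitely generated algebra. The polynomial equivariant maps $V\to V$ form a finitely generated module over this algebra.
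- **Cramer's rule.** Suppose a matrix of polynomials of degree at most $e$ has rank $\rho$ over the rational functions, with $\rho$ less than its number of columns. Then it has a nonzero polynomial null vector of degree at most $\rho e$.

### A.1 A differential equation for the network

Here "bounded" means bounded in terms of $G$, $V$ and $d$ alone. Approximating $F$ by polynomials on a ball and averaging over $G$, we may assume that $F$ is polynomial.

Let $I$ be a finite tuple generating the invariants, and put $J=I\circ f^{\rm in}$. By Hilbert's theorem,
$$f(u)=\sum_{|\beta|\le D_0}h_\beta(J(u))\,u^\beta,\tag{3}$$
where the $h_\beta$ are polynomials and $D_0$ is bounded.

The differential $dI$ annihilates tangent spaces to orbits. Its rank is thus at most $q$ on the nonempty open set where orbits have dimension $g$. Since its minors are polynomials, the rank is at most $q$ everywhere. Hence $dJ$ has rank at most $q<d$. Cramer's rule gives a nonzero polynomial vector field $v$ on $\mathbb R^d$, of bounded degree, with $vJ=0$.

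Let $R$ be the number of monomials in (3), and regard $v$ as a first-order operator. The $R\times(R+1)$ matrix with entries $v^j(u^\beta)$, $0\le j\le R$, has a nonzero polynomial null vector $(c_j)$ of bounded degree. Set $P=\sum_jc_jv^j$. This operator kills each $u^\beta$ in (3) and commutes with multiplication by $h_\beta\circ J$. Therefore
$$Pf=0.\tag{4}$$
If $j$ is the largest index with $c_j\ne0$, the principal symbol of $P$ is $c_j(u)(v(u)\cdot\xi)^j$, so $P\neq0$. Its order and the degrees of its coefficients are bounded.

### A.2 Proof of Theorem 1

Take any $\lambda_j\to\infty$ and any networks $f_j$ with polynomial bulks and uniformly bounded $L^1$ norms. Let $P_j$ be their operators from (4). After multiplying $P_j$ by a constant, write its formal transpose as
$$P_j^t=\sigma_j\big(u,(i\lambda_j)^{-1}\partial\big),$$
with coefficients on the left and $\sigma_j$ on the unit sphere of a fixed finite-dimensional space of complex polynomials. Along a subsequence, $\sigma_j\to\sigma\neq0$.

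Put $\omega(u)=\sigma(u,\nabla\psi(u))$. The functions $u_1,\dots,u_d,e^{u_1},\dots,e^{u_d}$ are algebraically independent. So $\omega$ is a nonzero analytic function and vanishes only on a null set.

For $\chi\in C_c^\infty((0,1)^d)$, the product rule gives
$$e^{-i\lambda_j\psi}P_j^t(\chi e^{i\lambda_j\psi})\to\chi\omega\quad\text{uniformly}.$$
Testing (4) against $\chi e^{i\lambda_j\psi}$, we obtain
$$\int_Qf_j\,e^{i\lambda_j\psi}\chi\omega\to0.\tag{5}$$

Suppose that $\|f_j\|_2=1$. The functions $\chi\omega$ are dense in $L^2(Q)$, so $f_je^{i\lambda_j\psi}\to0$ weakly. Since $f_j$ is real, $\langle f_j,t_{\lambda_j}\rangle\to0$. The sequences were arbitrary and the class of networks is closed under scaling, so
$$\epsilon(\lambda):=\sup_{f\ne0}\frac{|\langle f,t_\lambda\rangle|}{\|f\|_2}\to0 .$$
Every network satisfies $\|f-t_\lambda\|_2^2\ge\|t_\lambda\|_2^2-\epsilon(\lambda)^2$, and $f=0$ is a network. In the variables $e^{u_i}$, the Riemann–Lebesgue lemma gives $\|t_\lambda\|_2^2\to\frac12$. This proves the limit.

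If networks were dense in $L^1$, we could choose $\|f_j-t_{\lambda_j}\|_1\to0$. The integral in (5) would then tend to $\frac12\int\chi\omega$ for every $\chi$. This forces $\omega=0$, a contradiction. ∎

### A.3 Necessity in Theorem 3

Theorem 1, applied to one output coordinate, gives $d\le q$.

Now suppose $m>\nu$. For a radial network, $f(u)-f^{\rm out}(0)$ lies in the image of $\{Mf^{\rm in}(u):M\in\mathbb F^{N\times N}\}$ under the linear part of $f^{\rm out}$. This image is the column space of a real matrix with $m$ rows, entries affine in $u$, and rank at most $\nu$. Cramer's rule gives a nontrivial relation
$$w(u)\cdot f(u)+w_0(u)=0$$
with polynomial coefficients of degree at most $\nu$. Normalizing $(w,w_0)$ and passing to a subsequence, we see that every $L^1$ limit of radial networks satisfies such a relation. The function $(e^{u_1},e^{2u_1},\dots,e^{mu_1})$ satisfies none. ∎

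## Appendix B. Implementation of shears

Let $\mathcal A$ be the closure of the radial bulks under locally uniform convergence. It is closed under composition. A map has *cost* at most $L$ if it is a limit of bulks of depth at most $L$. Costs add under composition, and cost bounds pass to limits.

**Lemma 4.** *If $a,b\in\mathbb F^N$ satisfy $a^Tb=0$, and $h$ is real and continuous, then*
$$X\mapsto X+h(|a^TX|^2)\,b\,a^TX\tag{6}$$
*belongs to $\mathcal A$. If $h$ is a polynomial of degree $D\ge1$, its cost is $O(D^4)$.*

*Proof.* First take instead a pair with $a^Tb=1$. Choose an invertible $B$ with first row $a^T$ and $Bb=e_1$. Let $\Delta=\operatorname{diag}(\epsilon,\delta,\dots,\delta)$. As $\delta\to0$, the bulk $B^{-1}\Delta^{-1}\phi(\Delta BX)$ converges to
$$X+\Big(\frac{\tanh(\epsilon|a^TX|)}{\epsilon|a^TX|}-1\Big)b\,a^TX.\tag{7}$$
Take $a=e_2$ and $b=e_2-3t\epsilon^{-2}e_1$, and let $\epsilon\to0$. This gives $x_1\mapsto x_1+t|x_2|^2x_2$, with the other rows fixed, at cost one for every real $t$.

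Write $(x,y)=(x_1,x_2)$, regarded as real vectors. For a polynomial $H$ define $S_H(x,y)=(x+\nabla H(y),y)$, so that $S_HS_{H'}=S_{H+H'}$. Apply $S_{\Lambda H}$, then the linear map $y\mapsto y-2t\Lambda^{-2}x$, and then $S_{-\Lambda H}$. As $\Lambda\to\infty$, the result satisfies, locally uniformly,
$$y'=y-2t\Lambda^{-1}\nabla H(y)+O(\Lambda^{-2}),$$
$$x'=x+\Lambda\big(\nabla H(y)-\nabla H(y')\big)=x+t\,\nabla|\nabla H|^2(y)+O(\Lambda^{-1}).$$
So if all $S_{tH}$ have cost at most $L$, all $S_{t|\nabla H|^2}$ have cost at most $2L$.

Let $H_j=|y|^{2j+2}$, and let $L_j$ be the least common cost bound for the maps $S_{tH_j}$. We have $L_0=0$ and $L_1\le1$. The identity
$$|\nabla(H_i+H_j)|^2-|\nabla(H_i-H_j)|^2=16(i+1)(j+1)H_{i+j}$$
gives $L_{i+j}\le4(L_i+L_j)$. Repeated halving yields $L_j\le8^{\lceil\log_2j\rceil}\le8j^3$.

Since $\nabla H_j=(2j+2)|y|^{2j}y$, this proves the lemma for $a=e_2$, $b=e_1$ and polynomial $h$. Weierstrass approximation gives continuous $h$. Conjugation by $GL_N(\mathbb F)$ gives all nonzero $a,b$ with $a^Tb=0$. ∎

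## Appendix C. Computation without spare capsules

Call a map on a compact set *attainable* if it is a uniform limit of radial bulks there. If $F$ is attainable on $K$ and $F'$ is attainable on $F(K)$, then $F'\circ F$ is attainable on $K$. To see this, choose the approximation to $F'$ first and use its continuity.

Normalizing one row, $x_1\mapsto x_1/|x_1|$, is attainable on compact sets where $x_1\ne0$. Indeed, take $a=b=e_1$ in (7), multiply the first row by $\epsilon$, and let $\epsilon\to\infty$.

### C.1 Conditional linear maps

**Lemma 5.** *Let $K_j$ be finitely many compact sets on which $|x_1|$ has pairwise disjoint ranges. Let $B_j\in SL_N(\mathbb F)$ have first row $e_1^T$. Then the map equal to $X\mapsto B_jX$ on each $K_j$ is attainable. The same holds with any other row in place of the first.*

*Proof.* The matrices in question are generated by the row operations $x_i\mapsto x_i+tx_l$, with $i\ne1$, $l\ne i$ and $t\in\mathbb F$. These preserve $x_1$. It therefore suffices to perform one such operation on one $K_j$ while fixing the others.

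Choose $h$ equal to one near the range of $|x_1|^2$ on $K_j$, and zero near the other ranges. For $l=1$, use (6). For $l\ne1$, apply in order
$$x_i\mapsto x_i-\tfrac t\eta h(|x_1|^2)x_1,\qquad x_1\mapsto x_1+\eta x_l,\qquad x_i\mapsto x_i+\tfrac t\eta h(|x_1|^2)x_1,\qquad x_1\mapsto x_1-\eta x_l.$$
For small $\eta>0$ the second step does not change the value of $h$. The net effect is exactly $x_i\mapsto x_i+t\,h\,x_l$. ∎

We refer to Lemma 5 as *conditioning* on the given row.

### C.2 Proof of Theorem 2

**Necessity.** A real radial bulk equals $M(X)X$, where $M(X)$ is a product of fixed matrices and positive diagonal matrices. Thus $\det(M(X)XX^T)$ does not change sign. Given an $L^p$-convergent sequence of bulks, pass to a subsequence that has a common sign and converges almost everywhere. The condition in part 2 follows.

For sufficiency, let $K=\operatorname{supp}\mu$. In part 2, composing with a reflection lets us assume that $\det(F(X)X^T)\ge0$ on $K$. Fix $\epsilon>0$. By Fubini's theorem there is $a_0\ne0$ with $a_0^TX\ne0$ for $\mu$-almost every $X$. Choose $a_1,\dots,a_T$, none parallel to $a_0$, so that the numbers $|a_\alpha^TX|^2$, $1\le\alpha\le T$, linearly determine the Gram matrix $XX^\dagger$.

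**Step 1: cells.** For each $X\in K$ there is a matrix $M$ with $\det M>0$ and $|MX-F(X)|<\epsilon$:

- If $k<N$, the group $SL_N(\mathbb F)$ acts transitively on the dense set of full-rank states.
- If $k\ge N$, then $F(X)$ is fixed by the stabilizer of $X$, so its rows lie in the row space of $X$. Hence $F(X)=MX$ with $\det M\ge0$, and we perturb $M$.

Perturbing further, with $\det M>0$ preserved, we arrange that the first two rows of $MX$ are nonzero and that the second row of $M$ is not parallel to $a_0^T$. With this $M$ fixed, all these properties hold on a $G$-invariant open neighborhood of $X$. Shrink it so that the length of the first row of $MX$ varies there by less than $\epsilon$.

Gram matrices separate orbits. By compactness there is $\gamma>0$ such that any subset of $K$ on which every $|a_\alpha^TX|^2$, $\alpha\ge1$, varies by less than $\gamma$ lies in one of these neighborhoods.

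Cut the line into intervals shorter than $\gamma$, at points that are not atoms of the law of any $|a_\alpha^TX|^2$. Remove from $K$ the states near a cut or near $\{a_0^TX=0\}$. The removed set can have arbitrarily small measure. What remains is a finite union of compact cells $K_j$, each labeled by $T$ intervals and equipped with a matrix $M_j$ as above.

**Step 2: writing the label into one length.** We construct, for $\alpha=0,\dots,T$, an attainable map $X\mapsto B_jX$ on the cells with these properties:

- $B_j\in SL_N(\mathbb F)$ depends only on the first $\alpha$ labels.
- The first row of $B_j$ is a positive multiple of $a_0^T$.
- Cells that differ in their first $\alpha$ labels have disjoint ranges of the new $|x_1|$.

For $\alpha=0$ a single matrix suffices. Given stage $\alpha$, condition on row 1 to replace $B_j$ by a determinant-one matrix with the same first row and with second row $a_{\alpha+1}^T$. Such a matrix exists because $N\ge3$.

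Now $|x_2|$ reveals the next label, which we number by an integer $i$. Conditioning on row 2, multiply row 1 by $\Lambda^i$ and row 3 by $\Lambda^{-i}$. If $\Lambda$ exceeds the current ratio $\max|x_1|/\min|x_1|$, this completes stage $\alpha+1$. After stage $T$, the length $|x_1|$ identifies the cell.

**Step 3: applying $M_j$ and erasing the label.** On $K_j$, write $y_1,\dots,y_N$ for the rows of $M_jX$, where $X$ is the original state. Choose distinct numbers $\rho_j>0$, each within $2\epsilon$ of all values of $|y_1|$ on $K_j$. Choose $\kappa_j>0$ so that the ranges of $\kappa_j|y_2|$ are disjoint. Then proceed as follows.

1. Conditioning on row 1, make the second row of $B_j$ equal to $\kappa_j$ times the second row of $M_j$.
2. Conditioning on row 2, change the state to
$$\Big(\frac{y_1}{\rho_j\det M_j},\ \kappa_jy_2,\ \frac{\rho_j}{\kappa_j}y_3,\ y_4,\dots,y_N\Big).$$
 This is allowed because the corresponding matrix has determinant one and the same second row.
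3. Normalize row 1.
4. Conditioning on row 2, multiply row 1 by $\rho_j$ and divide row 3 by $\rho_j$.
5. Conditioning on row 1, whose length is now $\rho_j$, divide row 2 by $\kappa_j$ and multiply row 3 by $\kappa_j$.

The result is $(\rho_jy_1/|y_1|,y_2,\dots,y_N)$, which is within $3\epsilon$ of $F(X)$. Hence some radial bulk is within $4\epsilon$ of $F$ on all the cells.

**Step 4: the removed set.** Append the layer $X\mapsto R\,\phi(X/R)$. Take $R$ large enough that it moves states of norm at most $\sup_K|F|+4\epsilon$ by less than $\epsilon$. This choice is independent of the cells, and the output is now bounded by $R\sqrt N$ everywhere. Making the removed set small, and then letting $\epsilon\to0$, gives convergence in $L^p(\mu)$. ∎

### C.3 Sufficiency in Theorem 3, part 1

Let $X_*$ have $I_r$ as its upper left block and zeros elsewhere. Let $\mathcal W=\{BX_*\}$ be the space of states supported on the first $r$ columns. It has dimension $\nu$.

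On $\mathcal W$, consider the differential of $X\mapsto XX^\dagger$ at $X_*$. For $O(k)$ its kernel consists of matrices with antisymmetric upper block and zeros below. For $U(1)$ its kernel is $i\mathbb RX_*$. In both cases its rank is $q$.

As $d\le q$, there is a linear map $E:\mathbb R^d\to\mathcal W$ whose composition with this differential is injective. For small $\delta$, the states $X(u)=X_*+\delta Eu$, $u\in Q$, have full rank and distinct Gram matrices.

Let $f$ be a continuous target and $\iota:\mathbb R^m\to\mathcal W$ a linear injection. Put $Y(u)=X_*+\delta\,\iota f(u)$. Using the pseudoinverse, $M(u)=Y(u)X(u)^+$ is continuous and satisfies $M(u)X(u)=Y(u)$. Regard $M$ as a function of the Gram matrix and extend it by Tietze's theorem. Then $F(X)=M(XX^\dagger)X$ is continuous and equivariant. If $k\ge N$, we also have $\det(Y(u)X(u)^T)>0$ for small $\delta$.

Apply Theorem 2 to the law of $X(u)$ for uniform $u$, and recover $f$ from $Y$ by an affine map. Continuous targets are dense in $L^p$, which finishes the proof. ∎

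## Appendix D. Goldstone modes as output registers

Radial bulks preserve $\mathcal W$, so we may assume that $k=r\le N$.

### D.1 Magnifying the broken state

Call a continuous map $\Psi:\mathcal W\to\mathcal W$ *local* if it is a locally uniform limit, as $\delta\to0$, of maps
$$Y\mapsto\delta^{-1}\big(F_\delta(X_*+\delta Y)-X_*\big),\qquad F_\delta\in\mathcal A.$$
Its cost is at most $L$ if the $F_\delta$ can all be chosen with cost at most $L$. Local maps are closed under composition and locally uniform limits, and costs behave as before.

For a real covector $\xi$, let $U(\xi)$ be the set of $v\in\ker\xi$ such that the shear
$$Y\mapsto Y+H(\xi(Y))\,v\tag{8}$$
is local for every continuous $H$. Composing shears shows that $U(\xi)$ is a linear subspace.

For $a$ with $a^TX_*\neq0$, put $\xi_a(Y)=\operatorname{Re}\langle a^TX_*,a^TY\rangle$. Then
$$|a^T(X_*+\delta Y)|^2=|a^TX_*|^2+2\delta\,\xi_a(Y)+O(\delta^2).$$
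Using $h(t)=\delta H\big((t-|a^TX_*|^2)/(2\delta)\big)$ in Lemma 4 gives
$$b\,a^TX_*\in U(\xi_a)\qquad\text{whenever }a^Tb=0.\tag{9}$$
The span $\Xi$ of the $\xi_a$ is the span of the differentials of the real coordinates of the Gram matrix. By C.3 it has dimension $q$.

Let $\mathcal W_0=\{BX_*:\operatorname{tr}B=0\}$. This is all of $\mathcal W$ unless $k=N$. In that case it is the kernel of the covector $\operatorname{tr}=\sum_i\xi_{e_i}\in\Xi$.

**Lemma 6.** *For every $\xi\in\Xi$ we have $\mathcal W_0\cap\ker\xi\subset U(\xi)$. For $v$ in this intersection and $H$ a polynomial of degree $D\ge1$, the shear (8) has cost $O(N^2D^4+N^4)$.*

*Proof.* Call $\xi$ *full* if the inclusion holds. If $w\in U(\eta)$, then $\tau(Y)=Y+t\,\eta(Y)w$ and its inverse are local. Conjugating (8) by $\tau$ gives
$$\tau\,U(\xi)\subset U\big(\xi-t\,\xi(w)\,\eta\big).\tag{10}$$
Suppose that $\xi(w)=0$ and $v\in U(\xi)$. Then $\tau v-v=t\,\eta(v)w$ lies in $U(\xi)$. We obtain the transfer rule
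$$\eta|_{U(\xi)}\ne0\quad\Longrightarrow\quad U(\eta)\cap\ker\xi\subset U(\xi).\tag{11}$$

**Step 1: each $\xi_a$ is full, for $U(1)$.** Here $\xi_a(Y)=\operatorname{Re}(\bar a_1a^TY)$. By (9), $U(\xi_a)$ contains the complex hyperplane $\ker a^T$, which has real codimension one in $\ker\xi_a$. Choose $c$ not parallel to $a$, with $c_1\ne0$. Then $\xi_c$ is nonzero on $\ker a^T$, and there is $w\in\ker c^T$ with $\bar a_1a^Tw=i$. Rule (11) puts $w$ in $U(\xi_a)$, supplying the missing direction.

**Step 2: each $\xi_a$ is full, for $O(k)$.** Put $\Pi=X_*X_*^T$, so that $\xi_a(BX_*)=a^TB\,\Pi a$ and $a^T\Pi a>0$. Suppose $c$ is not parallel to $a$ and $c^T\Pi a\ne0$. Choosing $b\perp a$ with $c^Tb\ne0$ in (9) shows that (11) applies to $\xi=\xi_a$ and $\eta=\xi_c$.

We claim that $be^TX_*\in U(\xi_a)$ whenever $b,e$ are nonzero, $e\perp b$, and either $b\perp a$ or $e\perp\Pi a$.

*Case $b\perp a$.* The space $b^\perp$ contains $a$ and has dimension at least two. So the vectors $e\in b^\perp$ that are not parallel to $a$ and satisfy $e^T\Pi a\neq0$ form a dense open set. For these, $be^TX_*\in U(\xi_e)\cap\ker\xi_a$, and (11) gives the claim. Every $e\in b^\perp$ is a difference of two such vectors.

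*Case $e\perp\Pi a$.* If $b$ is not parallel to $\Pi a$, choose $c\perp b$ with $c^T\Pi a\ne0$. The previous case gives $be^TX_*\in U(\xi_c)$. If $c$ is parallel to $a$ we are done, and otherwise we use (11). Every $b\in e^\perp$ is a difference of two vectors of $e^\perp$ not parallel to $\Pi a$. This proves the claim.

Now choose a basis with $b_1=\Pi a$ and $b_2,\dots,b_N\in a^\perp$, and let $b^1,\dots,b^N$ be the dual basis. The claim covers the matrices $b_i(b^l)^T$ for $i\ne l$, and $(b_i+b_l)(b^i-b^l)^T$ for distinct $i,l\ge2$. These span $\{B:\operatorname{tr}B=0,\ a^TB\,\Pi a=0\}$. Hence $\xi_a$ is full.

**Step 3: all of $\Xi$.** Suppose $\xi$ and $\eta$ are full, with independent restrictions to $\mathcal W_0$. Choose $w\in\mathcal W_0$ with $\eta(w)=0$ and $\xi(w)=1$. Then $\tau$ preserves $\mathcal W_0$, and (10) shows that $\xi-t\eta$ is full for every $t$.

Each $\xi_a$ is nonzero on $\mathcal W_0$, and their restrictions span a space of dimension at least $q-1\ge2$. Choose a basis $\eta_1,\dots,\eta_q$ of $\Xi$ among them, with $\eta_1,\eta_2$ independent on $\mathcal W_0$. For $(t_i)$ outside a proper algebraic set, every partial sum $\sum_{i\le j}t_i\eta_i$ with $1\le j<q$ is independent of $\eta_{j+1}$ on $\mathcal W_0$. By induction $\sum_it_i\eta_i$ is full. So full covectors are dense in $\Xi$.

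Let $v\in\mathcal W_0\cap\ker\xi$. If $\xi|_{\mathcal W_0}\ne0$, take full covectors $\xi_j\to\xi$ and vectors $v_j\in\mathcal W_0\cap\ker\xi_j$ tending to $v$. The corresponding shears converge, so $v\in U(\xi)$. If $\xi|_{\mathcal W_0}=0$, choose $\eta\in\Xi$ nonzero on $\mathcal W_0$ with $\eta(v)=0$. Then $v\in U(\xi+\epsilon\eta)$ for $\epsilon\ne0$, and we let $\epsilon\to0$.

**Step 4: cost.** The shears (9) cost $O(D^4)$. A use of (11) needs two shears of degree $D$ and two of degree one. Each spanning vector in Steps 1 and 2 was obtained with a bounded number of such uses and differences. There are $O(N^2)$ spanning vectors, so shears with covector $\xi_a$ cost $O(N^2D^4)$. Step 3 conjugates by $q-1\le N^2$ shears of this kind, each of degree one. This adds $O(N^4)$. Limits add nothing. ∎

### D.2 Proof of Theorem 3, parts 2 and 3

Since $d\le q$, we can choose independent covectors $\zeta_1,\dots,\zeta_d\in\Xi$, with $\zeta_1=\operatorname{tr}$ if $k=N$. Their common kernel $Z$ lies in $\mathcal W_0$ and has dimension $\nu-d\ge m$. When $d=q$, it is exactly the tangent space to the orbit of $X_*$ in $\mathcal W$.

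Choose a linear injection $\iota:\mathbb R^m\to Z$, and a linear map $E:\mathbb R^d\to\mathcal W$ with $\zeta_l(Eu)=u_l$. For each term $H_i(\theta_i\cdot u)c_i$ of the target, apply (8) with
$$H=H_i,\qquad\xi=\sum_l\theta_{il}\,\zeta_l,\qquad v=\iota c_i.$$
By Lemma 6 these shears are local. None of them changes any $\zeta_l$, so their composition sends $Eu$ to $Eu+\iota f(u)$. Its cost is $O(s(N^2D^4+N^4))$.

The images of $E$ and $\iota$ meet only at zero. Hence there is a linear map $\pi$ with $\pi E=0$ and $\pi\iota=\mathrm{id}$. Take
$$f^{\rm in}(u)=X_*+\delta Eu,\qquad f^{\rm out}(X)=\delta^{-1}\pi(X-X_*).$$
Choose $\delta$ small, and then approximate the corresponding $F_\delta$ by a radial bulk within the cost bound. This proves part 3.

Every polynomial is a sum of univariate polynomials of linear forms, so Weierstrass's theorem gives density in $C(Q;\mathbb R^m)$. Finally, $\nu-q\ge1$ for $U(1)$ and for $k\ge2$. For scalar targets $d\le q$ therefore implies $d+1\le\nu$, and Theorem 1 gives the converse. ∎
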